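\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\U}{{\sf U}}

\title{Swap Schelling Games: The Exact Price of Anarchy for Two Types\\ and the Non-Existence of Local Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Swap Schelling Games model residential segregation by agents who live on the vertices of a connected graph and trade places to increase their fraction of same-type neighbors. Bil\`o, Bil\`o, Lenzner and Molitor proved an almost tight bound on the Price of Anarchy for two types on arbitrary graphs. They also asked whether equilibria always exist, and whether the dynamics always converge, if only neighbors may swap.

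We determine the Price of Anarchy exactly. For two types of sizes $b\ge o\ge2$ and $n=o+b$, it equals
\[
\frac{n-1-\frac1{o-1}-\frac2{b+1}}{o-1+\frac1{b+1}}.
\]
In particular, its worst value for two types of equal size is $667/324$, which matches a lower bound of Agarwal et al. We also answer both questions on local swaps in the negative. For every fixed number $k\ge2$ of types, some games have no local swap equilibrium, and deciding whether one exists is NP-complete, even on graphs of diameter two.
\end{abstract}

\section{Introduction}

Many cities are divided into districts in which one ethnic or social group dominates. Schelling~\cite{Sch69,Sch71} showed with a simple agent-based model that a mild preference for similar neighbors is enough to produce this pattern. In game-theoretic versions of his model, residents choose their locations strategically. If no housing is vacant, they can move only by swapping with each other.

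The two basic questions about such a game are whether it has stable states and how much welfare these states lose. For unrestricted swaps, stable states may fail to exist~\cite{A20}, and the welfare loss for two types has been bounded from both sides~\cite{A20,BBLM}. Bil\`o et al.~\cite{BBLM} found that allowing only swaps between neighbors restores existence on trees, and their simulations suggested that it might guarantee existence and convergence on every graph. This paper shows that it does not, and it closes the gap between the welfare bounds.

\subsection{Model, Definitions and Notation}

We use the model of~\cite{A20,BBLM}. Let $G=(V,E)$ be a simple connected graph with $n$ vertices. We write $\delta_v$ for the degree of $v$ and $N[v]$ for the set consisting of $v$ and its neighbors. We set $1_{uv}=1$ if $\{u,v\}\in E$ and $1_{uv}=0$ otherwise.

A \emph{Swap Schelling Game with $k$ types ($k$-SSG)} consists of $G$ and $n$ agents, who are partitioned into $k$ non-empty types, or colors. A \emph{strategy profile} $\sigma$ places one agent on each vertex, and we identify it with the resulting coloring. The \emph{utility} $\U_v$ of the agent on $v$ is the fraction of the neighbors of $v$ that have her color. The \emph{social welfare} is $\U(\sigma)=\sum_v\U_v$, and $\sigma^*$ denotes a profile that maximizes it.

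A swap of two agents is \emph{profitable} if it strictly increases both of their utilities, and \emph{local} if they are neighbors. A profile is an \emph{equilibrium} if it admits no profitable swap, and a \emph{local equilibrium} if it admits no profitable local swap. In the \emph{local $k$-SSG} only local swaps are allowed. A game has the \emph{finite improvement property (FIP)} if every sequence of allowed profitable swaps is finite.

For $k=2$ there are $o$ orange and $b\ge o$ blue agents, and the game is \emph{balanced} if $o=b$. The \emph{Price of Anarchy} $PoA(o,b)$ is the maximum of $\U(\sigma^*)/\U(\sigma)$ over all connected graphs with $o+b$ vertices and all their equilibria $\sigma$. It is unbounded for $o=1$ and $b\ge2$~\cite{A20}, so we study it for $o\ge2$.

\subsection{Related Work}

Chauhan et al.~\cite{CLM18} and Elkind et al.~\cite{E19} introduced strategic Schelling games on graphs, and Echzell et al.~\cite{Ech19} proved the FIP for $k$-SSGs on regular graphs. Agarwal et al.~\cite{A20} showed that equilibria can fail to exist on trees and that deciding existence is NP-complete if some agents are stubborn, that is, fixed to given vertices. Kreisel et al.~\cite{K22} proved hardness without stubborn agents. These negative results concern unrestricted swaps and do not carry over to local equilibria, which form a larger set.

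For two types with $o\ge2$, Agarwal et al.~\cite{A20} proved that the worst-case PoA is $\Theta(n)$. For balanced games they gave an upper bound of $4$ and, in the proof of their Theorem~4.1, an instance with ratio $667/324$; see also~\cite{A21}.

The closest work is that of Bil\`o et al.~\cite{BBLM}. Their main bound for arbitrary graphs (Theorem~3.1 there) is
\begin{equation}\label{eq:old}
PoA(o,b)\le\frac{n-\frac1o-\frac1b}{o-1}.
\end{equation}
For balanced games this is $2+\frac4n$, which is $3$ for $n=4$ and at most $\frac83$ for $n\ge6$. They also introduced the local game, proved that it has an equilibrium on every tree and, for two types, the FIP on $8$-grids, and left both properties open for general graphs. Aziz et al.~\cite{Az24} later showed that assignments which are stable against local swaps need not exist in a seating model. Their examples use individual, asymmetric approval preferences, which Schelling games do not allow.

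\subsection{Our Contribution}

Table~\ref{tab} summarizes our results. We replace~\eqref{eq:old} by the exact value for all $b\ge o\ge2$. The extremal instance is the one of Agarwal et al.~\cite{A20}, adapted to unequal type sizes, so the new part is the upper bound. The proof of~\eqref{eq:old} matches orange agents with blue agents and estimates the equilibrium and the optimum separately. We build on this matching idea, but show that an equilibrium of low welfare also forces a loss in the optimum.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}lll@{}}
\toprule
Arbitrary graphs & Previous work \cite{A20,BBLM} & This paper\\
\midrule
PoA, $k=2$, $b\ge o\ge2$ & $\le\frac{n-1/o-1/b}{o-1}$ & $=\frac{n-1-1/(o-1)-2/(b+1)}{o-1+1/(b+1)}$ (Thm.~\ref{thm:poa})\\
Worst PoA, $k=2$, balanced & $\ge\frac{667}{324}$; $\le\frac83$ for $n\ge6$ & $=\frac{667}{324}$ (Cor.~\ref{cor:poa})\\
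Local equilibria, fixed $k\ge2$ & existence open & NP-complete to decide (Thm.~\ref{thm:np})\\
Local FIP, $k\ge2$ & open & fails (Cor.~\ref{cor:none})\\
\bottomrule
\end{tabular}
\caption{Comparison with previous results.}\label{tab}
\end{table}

We also settle the two open questions on local games. Like Agarwal et al.~\cite{A20}, we reduce from \textsc{Clique} and tune utilities by attaching auxiliary vertices. However, we have no stubborn agents, so the colors of these vertices must be enforced by local swaps alone. The games we construct are unbalanced and have large degrees, and $k-2$ of their types consist of a single agent.

\section{Equilibrium Existence and Dynamics}

Fix $k\ge2$ and let $g=k-2$. The games in this section have orange agents, blue agents and $g$ \emph{loners}, each of whom is the only agent of her type. A loner has utility $0$ everywhere, so every profitable swap is between an orange and a blue agent. For $k=2$, all terms below that involve loners vanish.

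Let $s_v$ be the number of orange vertices and $t_v$ the number of non-blue vertices in $N[v]$. Suppose that an orange vertex $u$ and a blue vertex $v$ are adjacent. Their swap changes the utility of the orange agent from $(s_u-1)/\delta_u$ to $(s_v-1)/\delta_v$, and that of the blue agent from $1-t_v/\delta_v$ to $1-t_u/\delta_u$. So it is profitable if and only if
\begin{equation}\label{eq:local}
\frac{s_v-1}{\delta_v}>\frac{s_u-1}{\delta_u}
\qquad\text{and}\qquad
\frac{t_v}{\delta_v}>\frac{t_u}{\delta_u}.
\end{equation}

Our first step replaces these ratios by affine functions of our choice. A \emph{template} consists of a graph $C$, whose vertex set we also call $C$, an integer $r$ with $1\le r<|C|-g$, and a function $f_c(x)=w_cx+\alpha_c$ for each $c\in C$. The coefficients are integers, and each $w_c$ is a positive divisor of $w:=\max_c w_c$. For a coloring of $C$, we write $\hat s_c$ and $\hat t_c$ for the numbers of orange and of non-blue vertices in the closed neighborhood of $c$ within $C$.

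\begin{lemma}\label{lem:embed}
Given a template, one can construct, in time polynomial in $|C|$, $w$ and $\max_c|\alpha_c|$, a local $k$-SSG on a graph of diameter two with the following properties.
\begin{itemize}
\item[i)] If the game has a local equilibrium, then there are a coloring of $C$, a set of at most $g$ \emph{spoiled} vertices of $C$, and integers $0\le\ell,\ell'\le g$ such that:
\begin{itemize}
\item[(a)] every unspoiled vertex is orange or blue;
\item[(b)] at least $r$ vertices are orange and at most $r+g-\ell'$ are non-blue;
\item[(c)] no adjacent unspoiled vertices $u$ and $v$, with $u$ orange and $v$ blue, satisfy both
\[
f_v(\hat s_v-1-\ell)>f_u(\hat s_u-1-\ell)
\quad\text{and}\quad
f_v(\hat t_v+\ell')>f_u(\hat t_u+\ell').
\]
\end{itemize}
\item[ii)] Suppose that $C$ has an orange-blue coloring with exactly $r$ orange vertices in which every edge from an orange vertex $u$ to a blue vertex $v$ satisfies $f_u(\hat s_u)>f_v(\hat s_v)$, or else $f_u=f_v$ and $\hat s_u=\hat s_v$. Then the game has a local equilibrium.
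\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Construction.} Let $I$ be the set of integers from $-g-1$ to $r+g$. Let $\Lambda$ be the maximum of $|f_c(x)|$ over $c\in C$ and $x\in I$, and let $M=w(2\Lambda^2+k)$. Note that $|\alpha_c|\le\Lambda<M$.

We first extend $C$ to a graph $J$. To each $c\in C$ we attach $M/w_c-k$ new vertices, the \emph{anchors} of $c$. Then we add $k$ \emph{gates}, each adjacent to all other vertices of $J$. The game has $o=r+|J|-|C|\ge3$ orange agents and $g$ loners, and all other agents are blue. Let $\nu=o+g+1$ and $D=|J|+\nu$. We prescribe the degree $D$ for anchors, the degree $\nu D$ for gates, and the degree
\[
\delta_c=\nu^2D\,(M-\alpha_c)\,\frac{M}{w_c}
\]
for $c\in C$. Let $\Delta$ be the largest prescribed degree.

Next we add a clique on a new vertex set $Z\cup Y$, where $|Z|=\nu$ and $|Y|=D\Delta$. For each $z\in Z$ we delete the edges from $z$ to $|J|+2$ vertices of $Y$, using disjoint sets for different $z$. We join all of $Z$ to all of $J$. Every vertex of $J$ now has degree less than $D$, and we raise its degree to the prescribed value by joining it to vertices of $Y$. We use disjoint subsets of $Y$ for different vertices of $J$. At least $\nu\Delta\ge g$ vertices of $Y$ are left without a neighbor in $J$.

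Every vertex is adjacent to all but at most one vertex of $Z$, so the diameter is two. Vertices of $Z$ have degree $|Y|+\nu-3\ge\nu\Delta$, and vertices of $Y$ have degree at least $|Y|+\nu-2$.

\medskip\noindent\textbf{Two observations.} The anchors, the gates, $C$ and $Z\cup Y$ form four tiers, and degrees grow by a factor of at least $\nu$ from each tier to the next. Since always $s_v\le t_v<\nu$, condition~\eqref{eq:local} gives the following for an orange vertex $u$ and a blue neighbor $v$.
\begin{itemize}
\item[(T)] If $v$ is in a lower tier than $u$ and $s_v\ge2$, the swap is profitable. If $v$ is in a higher tier than $u$, it is not.
\end{itemize}
Moreover, for $c\in C$ we have
\[
\frac{M/w_c+x}{\delta_c}=\frac1{\nu^2DM}\left(1+\frac{f_c(x)}{M-\alpha_c}\right).
\]
If $u,v\in C$ and $x,y\in I$ satisfy $f_v(y)>f_u(x)$, then integrality gives $f_v(y)(M-\alpha_u)-f_u(x)(M-\alpha_v)\ge M-2\Lambda^2>0$. Hence, for $x,y\in I$,
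\begin{equation}\label{eq:order}
f_v(y)>f_u(x)\quad\Longrightarrow\quad\frac{M/w_v+y}{\delta_v}>\frac{M/w_u+x}{\delta_u}.
\end{equation}

\noindent\textbf{Part i).} Fix a local equilibrium. There are $\nu-1$ non-blue vertices, and each of them equals or is non-adjacent to at most one vertex of $Z$. So some blue $z\in Z$ is adjacent to all of them. An orange $u\in Y$ would have $s_u\le s_z=o$, $t_u\le t_z$ and $\delta_u>\delta_z$, so it could swap with $z$ by~\eqref{eq:local}. Thus $Y$ contains no orange vertex.

It follows that every gate $v$ has $s_v=o\ge2$, and that $C\cup Z$ contains at least $r\ge1$ orange vertices. By (T), no gate is blue, so at least $k-g=2$ gates are orange. By (T) again, no anchor is blue. Hence exactly $r+g$ non-blue vertices lie in $C\cup Z\cup Y$. As $r+g<|C|$, some vertex of $C$ is blue. It is adjacent to two orange gates and to all of $Z$, so (T) shows that $Z$ contains no orange vertex. Therefore $C$ contains at least $r$ orange vertices.

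Let $\ell$ be the number of loners on gates and $\ell'$ the number of loners in $Z$. Call $c\in C$ spoiled if a loner occupies $c$, an anchor of $c$, or a neighbor of $c$ in $Y$. Each loner spoils at most one vertex, and (a) and (b) hold. Every unspoiled $c$ satisfies
\[
s_c-1=M/w_c+(\hat s_c-1-\ell)
\qquad\text{and}\qquad
t_c=M/w_c+(\hat t_c+\ell'),
\]
where both terms in parentheses lie in $I$. Now (c) follows from~\eqref{eq:local} and~\eqref{eq:order}.

\medskip\noindent\textbf{Part ii).} Extend the given coloring by making all gates and anchors orange. Put the loners on vertices of $Y$ that have no neighbor in $J$, and make the remaining vertices blue. For each edge between an orange and a blue vertex, either the blue endpoint is in a higher tier or both endpoints lie in $C$. In the first case the swap is not profitable by (T). In the second case we use $t_c=M/w_c+\hat s_c$ for $c\in C$. The second inequality of~\eqref{eq:local} then fails, either by~\eqref{eq:order} or because its two sides are equal.
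\end{proof}

We now design a template with a negative feedback loop on three vertex sets $A$, $P$ and $Q$. If $A$ is blue, then $P$ must be orange, which makes $Q$ orange, which in turn makes $A$ orange. If $A$ is orange, then $P$ must be blue. This makes $Q$, and then $A$, blue, unless $Q$ is supported by a large orange clique. We use $g+1$ such gadgets so that the loners miss one of them, and we let their sizes grow quickly so that they do not disturb each other.

\begin{theorem}\label{thm:np}
For every fixed $k\ge2$, it is NP-complete to decide whether a local $k$-SSG has a local equilibrium, even on graphs of diameter two.
\end{theorem}

\begin{proof}
A profile can be checked edge by edge, so the problem is in NP. For hardness we reduce from \textsc{Clique}~\cite{Karp}: given a graph $H$ with $h$ vertices and an integer $1\le\kappa\le h$, decide whether $H$ has a clique of size $\kappa$.

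\medskip\noindent\textbf{The template.} For $i=1,\dots,g+1$, let $e_i$ be the total number of vertices in gadgets $1,\dots,i-1$, and let $\lambda_i=e_i+g+2$. Gadget $i$ consists of four disjoint sets $A_i,P_i,Q_i,X_i$ with
\[
|A_i|=2\lambda_i,\qquad |P_i|=(2\kappa+2)\lambda_i,\qquad |Q_i|=|P_i|+1,
\]
where $X_i$ contains $2\lambda_i$ copies of each vertex of $H$. Let $T$ be the total number of gadget vertices, $Q=\bigcup_iQ_i$, $r=T+g+1$ and $W=6r$. The graph $C$ consists of the gadgets and a set $R$ of $r+2g+1$ further vertices. Any two distinct vertices are adjacent, with three exceptions:
\begin{itemize}
\item the neighbors of a vertex of $Q_i$ are exactly the vertices of $A_i\cup X_i\cup P_1\cup\dots\cup P_i$;
\item there is no edge between $A_i$ and $P_i$;
\item within $X_i$, copies of distinct non-adjacent vertices of $H$ are non-adjacent.
\end{itemize}
The functions are
\[
f_c(x)=\begin{cases}
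2(x-r)&\text{if }c\in R,\\
2(x-r)-1&\text{if }c\in A_i,\\
2(x-r)-2|Q_i|+1&\text{if }c\in X_i,\\
W(x-r+\lambda_i)&\text{if }c\in P_i,\\
W^2\bigl(x-(2\kappa+1)\lambda_i\bigr)&\text{if }c\in Q_i.
\end{cases}
\]
For $-g-1\le x\le r+g$ we have $|x-r|\le2r$, and therefore
\begin{equation}\label{eq:scale}
|f_c(x)|<W\ \text{ for }c\in R\cup A_i\cup X_i,
\qquad
|f_c(x)|<W^2\ \text{ for }c\in P_i.
\end{equation}
For fixed $k$ we have $T=O(h^{k-1})$, so Lemma~\ref{lem:embed} turns this template into a game in polynomial time.

\medskip\noindent\textbf{A local equilibrium yields a clique.} Take the coloring from Lemma~\ref{lem:embed}\,i). For an unspoiled vertex $c$, call $\hat s_c-1-\ell$ and $\hat t_c+\ell'$ its \emph{arguments}, and their images under $f_c$ its \emph{scores}. The first argument is smaller than the second, and both lie between $-g-1$ and $r+g$. By (c), an unspoiled blue vertex never exceeds an unspoiled orange neighbor in both scores.

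By (b), $R$ contains at least $r-T=g+1$ orange and at least $g+1$ blue vertices, and so an unspoiled vertex of each of these colors. All vertices of $R$ have the closed neighborhood $C\setminus Q$, so the unspoiled ones have the same two scores. Consequently, an unspoiled vertex outside $Q$ is orange if both of its scores are above the corresponding scores of $R$, and blue if both are below.

Choose a gadget $i$ without spoiled vertices and write $\lambda=\lambda_i$. Let $p$ and $q$ be the numbers of orange vertices in $P_i$ and $Q_i$. The closed neighborhood of $c\in A_i$ arises from $C\setminus Q$ by adding $Q_i$ and removing $P_i$. Both scores of $c$ thus exceed those of $R$ by the odd number $2(q-p)-1$. Hence $A_i$ is entirely orange if $q>p$, and entirely blue otherwise.

Suppose that $q\le p$, so that $A_i$ is blue. The non-neighbors of a vertex of $P_i$ lie in $A_i$ or in earlier gadgets. Its arguments are therefore at least $r-e_i-1-g=r-\lambda+1$, and its scores are at least $W$. By~\eqref{eq:scale}, all of $P_i$ is orange. The arguments of a vertex of $Q_i$ are then at least $(2\kappa+2)\lambda-1-g\ge(2\kappa+1)\lambda+1$, so its scores are at least $W^2$. They exceed the scores of its orange neighbors in $P_i$, so all of $Q_i$ is orange. This gives $q=p+1$, a contradiction.

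Thus $q>p$ and $A_i$ is orange. By (b), the arguments of a vertex of $P_i$ are at most $r+g-2\lambda\le r-\lambda-1$. Its scores are at most $-W$, so all of $P_i$ is blue.

If a vertex $c\in X_i$ has $z\ge1$ orange non-neighbors in $X_i\setminus\{c\}$, then both of its scores differ from those of $R$ by $2(q-z-|Q_i|)+1<0$, so $c$ is blue. The orange vertices of $X_i$ are therefore pairwise adjacent. If $H$ has no clique of size $\kappa$, there are at most $2\lambda(\kappa-1)$ of them. In that case take an orange vertex of $Q_i$, which exists as $q>p$. Its arguments are at most
\[
1+2\lambda+2\lambda(\kappa-1)+e_i+g=(2\kappa+1)\lambda-1,
\]
so its scores are at most $-W^2$. By~\eqref{eq:scale}, its blue neighbors in $P_i$ exceed it in both scores, contradicting (c). Hence $H$ has a clique of size $\kappa$.

\medskip\noindent\textbf{A clique yields a local equilibrium.} Let $K$ be an inclusion-maximal clique of $H$ with $|K|\ge\kappa$. In every gadget, color $A_i$, $Q_i$ and all copies of the vertices of $K$ orange. Color vertices of $R$ orange until there are exactly $r$ orange vertices, and color the rest blue. Let $\varphi=-2|Q|$, so that $-W<\varphi<0$. The value $f_c(\hat s_c)$ is
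\begin{itemize}
\item $\varphi$ on $R$, and $\varphi+2|Q_i|-1$ on $A_i$;
\item $\varphi+1$ on the orange vertices of $X_i$, and at most $\varphi-1$ on the blue ones, because $K$ is maximal;
\item at most $-W$ on $P_i$, where $\hat s_c\le r-2\lambda_i$;
\item at least $W^2$ on $Q_i$, where $\hat s_c\ge(2\kappa+2)\lambda_i$.
\end{itemize}
Outside $R$, all orange vertices thus have a value above $\varphi$ and all blue vertices a value below $\varphi$. Inside $R$, all vertices have the same function $f_c$ and the same count $\hat s_c$. So Lemma~\ref{lem:embed}\,ii) applies.
\end{proof}

\begin{corollary}\label{cor:none}
For every $k\ge2$ there is a local $k$-SSG without a local equilibrium. In particular, local $k$-SSGs do not have the FIP in general.
\end{corollary}

\begin{proof}
Apply the reduction with $\kappa=2$ to a graph $H$ consisting of two isolated vertices. Every profile of the resulting game admits a profitable local swap, so every sequence of such swaps can be continued forever.
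\end{proof}

\section{Price of Anarchy}

We now consider unrestricted swaps and two types of sizes $b\ge o\ge2$. Our goal is to show that $PoA(o,b)$ equals
\[
F(o,b):=\frac{n-1-\frac1{o-1}-\frac2{b+1}}{o-1+\frac1{b+1}}.
\]
Direct calculation gives
\begin{equation}\label{eq:F}
F(2,b)=n-3
\qquad\text{and}\qquad
F(o,o)=2+\frac{o^2-5o+2}{o^2(o-1)}.
\end{equation}
We use the following known characterization. It holds because an agent who swaps from $u$ to a vertex $v$ of the other color obtains utility $1-\U_v-1_{uv}/\delta_v$.

\begin{lemma}[{\cite[Lemma~2.1]{BBLM}}]\label{lem:sum}
A profile of a $2$-SSG is an equilibrium if and only if all vertices $u,v$ of different colors satisfy $\U_u+\U_v\ge1-1_{uv}/\min\{\delta_u,\delta_v\}$.
\end{lemma}

Throughout this section, $\sigma$ is an equilibrium, and colors and utilities refer to $\sigma$ unless stated otherwise. We call $\sigma$ \emph{good} if $\U(\sigma^*)\le F(o,b)\,\U(\sigma)$. The \emph{loss} of a vertex is $1$ minus its utility in $\sigma^*$. The total loss is
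\begin{equation}\label{eq:loss}
L:=n-\U(\sigma^*)=\sum_{\{u,v\}\in E\text{ bichromatic in }\sigma^*}\left(\frac1{\delta_u}+\frac1{\delta_v}\right).
\end{equation}
If a vertex lies on a bichromatic edge of $\sigma^*$ and its color class in $\sigma^*$ has size $t$, then its loss is at least $1/t$. As $G$ is connected, this gives $L\ge\frac1o+\frac1b$, as already noted in~\cite{BBLM}.

\subsection{High Welfare and Stranded Leaves}

\begin{lemma}\label{lem:high}
If $n\ge6$ and $\U(\sigma)\ge o$, then $\sigma$ is good.
\end{lemma}

\begin{proof}
It suffices to show $(n-\frac1o-\frac1b)/o\le F(o,b)$. The stronger inequality $n/o\le F(o,b)$ is equivalent to
\[
b\ge\frac{o}{o-1}+\frac{3o+b}{b+1}.
\]
The right-hand side is always below $6$. For $b=5$ and $o=2,3,4,5$ it equals $\frac{23}6,\frac{23}6,\frac{25}6,\frac{55}{12}$, respectively. This settles $b\ge5$. For the remaining pairs $(o,b)=(2,4),(3,3),(3,4),(4,4)$, the required inequality reads $\frac{21}8\le3$, $\frac{16}9\le\frac{16}9$, $\frac{77}{36}\le\frac{51}{22}$ and $\frac{15}8\le\frac{47}{24}$.
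\end{proof}

A \emph{stranded leaf} is a vertex of degree $1$ and utility $0$. The next lemma covers the extremal instances.

\begin{lemma}\label{lem:leaf}
If $\sigma$ has a stranded leaf, then $\U(\sigma)\ge o+\frac1{b+1}$ or $\sigma$ is good.
\end{lemma}

\begin{proof}
Let $c$ be the neighbor of a stranded leaf and let $S$ be the color class of $c$. By Lemma~\ref{lem:sum}, all vertices of $S\setminus\{c\}$ have utility $1$, so every bichromatic edge contains $c$. As $G$ is connected and $|S|\ge2$, the vertex $c$ has a neighbor in $S$. Thus $\U_c\ge\frac1{b+1}$, and $S$ contributes at least $|S|-1+\frac1{b+1}$ to the welfare. We are done if $|S|>o$. We are also done if two vertices outside $S$ are adjacent, since each of them then has utility at least $\frac12$.

Otherwise, the vertices outside $S$ are $b$ leaves attached to $c$. As $\U(\sigma)\ge o-1+\frac1{b+1}$, it remains to prove
\begin{equation}\label{eq:leafloss}
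L\ge1+\frac1{o-1}+\frac2{b+1}.
\end{equation}
Write $\delta_c=b+d$, where $1\le d\le o-1$. Let $j$ be the number of the $b$ leaves whose color in $\sigma^*$ differs from that of $c$. No color class has more than $b$ vertices, so $j\ge1$.

If $j=1$, the class of $c$ in $\sigma^*$ consists exactly of $c$ and $b-1$ of the leaves. The remaining leaf has loss $1$, and $c$ has loss $\frac{d+1}{b+d}\ge\frac2{b+1}$. A neighbor of $c$ in $S$ has degree at most $o-1$, and hence loss at least $\frac1{o-1}$. This proves~\eqref{eq:leafloss}.

If $j\ge2$, then $L\ge2+\frac2{b+d}$. For $o=2$ this is~\eqref{eq:leafloss}, and for $o\ge3$ the right-hand side of~\eqref{eq:leafloss} is at most $2$.
\end{proof}

\subsection{Unbalanced Games}

In an unbalanced game without stranded leaves, welfare below $o$ forces a dense subgraph, which the optimum has to cut.

\begin{lemma}\label{lem:unbal}
Let $b>o$. If $\sigma$ has no stranded leaf and $\U(\sigma)<o$, then $\sigma$ is good.
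\end{lemma}

\begin{proof}
Call an orange vertex $u$ and a blue vertex $v$ \emph{partners} if $\U_u+\U_v\ge1$. By Lemma~\ref{lem:sum}, an orange and a blue vertex that are not partners are adjacent. Take a maximum matching of partners. Since $\U(\sigma)<o$, it leaves $x\ge1$ orange and $b-o+x\ge x+1$ blue vertices unmatched.

Let $X$ be the set of orange vertices that can be reached from an unmatched orange vertex by an alternating path of partners, and let $p=|X|\ge x$. As the matching is maximum, every partner of a vertex in $X$ is matched into $X$, so there are exactly $p-x$ such partners. Let $Y$ be the set of the other $q=b-p+x\ge x+1$ blue vertices. It contains all unmatched blue vertices, and every vertex of $X$ is adjacent to every vertex of $Y$.

Let $u$ and $v$ be an unmatched orange and an unmatched blue vertex of smallest utility, respectively. Write $\U_u=1-\mu$ and $\U_v=\beta=j/\delta_v$. Then
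\begin{equation}\label{eq:match}
o>\U(\sigma)\ge o-x\mu+(b-o+x)\beta,
\end{equation}
and so $x\mu>(x+1)\beta$. The vertex $u$ has $\mu\delta_u\ge q\ge x+1$ blue neighbors, and therefore $\mu-\beta>\frac{\mu}{x+1}\ge\frac1{\delta_u}$. Lemma~\ref{lem:sum} now forces $\mu-\beta\le\frac1{\delta_v}$. As $u$ has at most $o-1$ orange neighbors and $v$ has at least $p$, we obtain
\begin{equation}\label{eq:mu}
\frac{q}{q+o-1}\le\mu\le\frac{j+1}{\delta_v}\le\frac{j+1}{j+p}.
\end{equation}
Combining~\eqref{eq:mu} with $x\mu>(x+1)\beta$ gives $x(j+1)>(x+1)j$, that is, $j\le x-1$. The outer terms of~\eqref{eq:mu} then give
\[
q(p-1)\le(j+1)(o-1)\le x(o-1).
\]
If $p>x$, then $(q-x)(p-1-x)\ge0$, which means $q(p-1)\ge x(q+p-1-x)=x(b-1)$. This contradicts $b>o$. Hence $p=x$ and $q=b$.

Now~\eqref{eq:mu} yields $\mu\ge\frac b{n-1}>\frac12$, and so $j+x\le\delta_v\le2j+1$. Together with $j\le x-1$, this shows $j=x-1$ and $\delta_v=2x-1$. Since $v$ is not a stranded leaf, $x\ge2$. Substituting $\mu\le\frac{x}{2x-1}$ into~\eqref{eq:match} gives
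\[
o>\U(\sigma)\ge o+\frac{(b-o)(x-1)-x}{2x-1}.
\]
Therefore $b=o+1$ and $\U(\sigma)\ge o-\frac13$. Moreover, $\frac{o+1}{2o}\le\mu\le\frac23$ implies $o\ge3$.

Two vertices of $X$ and the set $Y$ span a copy of $K_{2,b}$. It has $b+2$ vertices, so $\sigma^*$ uses each color on it at least twice. It thus has at least $4$ bichromatic edges in $\sigma^*$ if the two vertices of $X$ get the same color, and $b\ge4$ if they do not. By~\eqref{eq:loss}, $L\ge\frac8{n-1}=\frac4o$. We conclude that
\[
\frac{\U(\sigma^*)}{\U(\sigma)}
\le2+\frac{\frac53-\frac4o}{o-\frac13}
\le2+\frac{2-\frac1{o-1}-\frac4{o+2}}{o-1+\frac1{o+2}}
=F(o,o+1).
\]
In the second inequality the denominator decreases and the positive numerator increases. The latter is clear for $o\ge4$, and for $o=3$ the numerators are $\frac13$ and $\frac7{10}$.
\end{proof}

\subsection{Balanced Games}

In a balanced game we can pair up the vertices so that each pair is bichromatic both in $\sigma$ and in $\sigma^*$. A pair of low utility is then an edge that is costly for the optimum.

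\begin{lemma}\label{lem:bal}
Let $b=o\ge3$. If $\sigma$ has no stranded leaf and $\U(\sigma)<o$, then $\sigma$ is good.
\end{lemma}

\begin{proof}
Let $V_1$ be the set of vertices on which $\sigma$ and $\sigma^*$ differ, and let $V_2=V\setminus V_1$. Each $V_i$ contains equally many orange and blue vertices, say $m_i$ of each. By exchanging the two colors in $\sigma^*$ if necessary, we may assume $m_1\le m_2$, so that $m_2\ge2$. If $m_1=0$, then $\sigma$ is optimal, so let $m_1\ge1$.

Define $D_i=m_i-\sum_{v\in V_i}\U_v$, so that $D_1+D_2=o-\U(\sigma)>0$. An edge inside $V_i$ is bichromatic in $\sigma$ if and only if it is bichromatic in $\sigma^*$. Let $L_i$ be the contribution of these edges to~\eqref{eq:loss}. We claim that
\begin{equation}\label{eq:block}
D_i>0\quad\Longrightarrow\quad L_i\ge m_i\left(D_i+\frac1{n-1}\right).
\end{equation}
To see this, partition the $m_i^2$ orange-blue pairs in $V_i$ into $m_i$ perfect matchings. Within each matching, the terms $1-\U_u-\U_v$ sum to $D_i$. By Lemma~\ref{lem:sum}, the terms $1/\min\{\delta_u,\delta_v\}$ of its adjacent pairs sum to at least $D_i$. In particular, it has an adjacent pair, and this pair also contributes $1/\max\{\delta_u,\delta_v\}\ge\frac1{n-1}$ to $L_i$. Summing over the matchings proves~\eqref{eq:block}.

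Next we show that
\begin{equation}\label{eq:twice}
L\ge2(D_1+D_2)+\frac2{n-1},
\qquad\text{that is,}\qquad
\U(\sigma^*)\le2\,\U(\sigma)-\frac2{n-1}.
\end{equation}
For $m_1\ge2$ this follows from~\eqref{eq:block} and $L\ge L_1+L_2$. So let $V_1=\{u,v\}$. The losses of $u$ and $v$ are not counted in $L_2$, and by Lemma~\ref{lem:sum} they sum to
\begin{equation}\label{eq:pair}
\U_u+\U_v+1_{uv}\left(\frac1{\delta_u}+\frac1{\delta_v}\right)\ge1+\frac{1_{uv}}{\max\{\delta_u,\delta_v\}}.
\end{equation}

\noindent\textbf{Case 1: $D_1\le0$.} Then $L\ge1+L_2\ge1+2(D_1+D_2)$, which implies~\eqref{eq:twice}.

\medskip\noindent\textbf{Case 2: $D_1>0$.} Then $u$ and $v$ are adjacent. Neither is a leaf, as it would be stranded, so $D_1\le\frac12$ by Lemma~\ref{lem:sum}. In particular $\U_u+\U_v>0$, so the number $j$ of monochromatic edges at $u$ or $v$ is at least $1$. These edges are bichromatic in $\sigma^*$. Each of them adds at least $\frac1{n-1}$ to the loss of its endpoint in $V_2$, and this amount is not counted in $L_2$. Hence
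\begin{equation}\label{eq:case2}
L\ge1+L_2+\frac{j+1}{n-1},
\end{equation}
which again implies~\eqref{eq:twice}.

\medskip
For $o\ge5$ we have $F(o,o)>2$ by~\eqref{eq:F}, so~\eqref{eq:twice} shows that $\sigma$ is good. For $o=4$, \eqref{eq:twice} and $\U(\sigma)<4$ bound the ratio by $2-\frac1{14}<\frac{47}{24}=F(4,4)$.

Finally let $o=3$, so that $m_1=1$ and $F(3,3)=\frac{16}9$. In Case~1 we have $\U(\sigma^*)\le2\,\U(\sigma)-1\le\frac53\U(\sigma)$. In Case~2, put $D^+=\max\{D_2,0\}$. We claim that $L\ge\frac{14}9+2D^+$. If $D_2>0$, then~\eqref{eq:block} and~\eqref{eq:case2} give $L\ge\frac95+2D^+$. If $D_2\le0$ and $j\ge2$, then~\eqref{eq:case2} gives $L\ge\frac85$. If $D_2\le0$ and $j=1$, then $\delta_u,\delta_v\le4$, and some vertex of $V_2$ lies on a bichromatic edge of $\sigma^*$ and has loss at least $\frac13$. So~\eqref{eq:pair} gives $L\ge1+\frac14+\frac13>\frac{14}9$. This proves the claim, and
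\[
\U(\sigma^*)\le\frac{40}9-2D^+\le\frac{16}9\left(\frac52-D^+\right)\le\frac{16}9\,\U(\sigma).\qedhere
\]
\end{proof}

\subsection{The Exact Bound}

\begin{theorem}\label{thm:poa}
For all $b\ge o\ge2$ and $n=o+b$, the PoA of $2$-SSGs with $o$ orange and $b$ blue agents is
\[
PoA(o,b)=\frac{n-1-\frac1{o-1}-\frac2{b+1}}{o-1+\frac1{b+1}}.
\]
\end{theorem}

\begin{proof}
We start with the upper bound. For $n\ge6$, every equilibrium is good by Lemmas~\ref{lem:high}--\ref{lem:bal}. Two pairs $(o,b)$ remain.

\medskip\noindent\textbf{Case 1: $(o,b)=(2,3)$.} Here $F=2$ and $\U(\sigma^*)\le\frac{25}6$. Suppose that $\sigma$ is not good. Then $\U(\sigma)<\frac{25}{12}$, so $\sigma$ has no stranded leaf by Lemma~\ref{lem:leaf}. Lemma~\ref{lem:unbal} gives $\U(\sigma)\ge2$, and hence $L<1$. In $\sigma^*$, an orange endpoint of a bichromatic edge has loss at least $\frac12$, and a blue one at least $\frac13$. So $\sigma^*$ has just one bichromatic edge $\{u,v\}$, with $u$ orange. The other orange vertex $u'$ of $\sigma^*$ is a leaf attached to $u$. The loss of $v$ is below $\frac12$, so $v$ is adjacent to both remaining vertices. In $\sigma$, the vertices $u$ and $u'$ have the same color, as $u'$ is not stranded. If they are orange, then $\sigma$ is optimal. If they are blue, then $\U(\sigma)\ge1+1+\frac13$ if $v$ is blue, and $\U(\sigma)\ge1+\frac12+\frac13+\frac12$ if $v$ is orange. Each option is a contradiction.

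\medskip\noindent\textbf{Case 2: $(o,b)=(2,2)$.} Here $F=1$, and there are six connected graphs. On the star and on $K_4$, all profiles have the same welfare. On the path, the triangle with a pendant edge, the cycle, and $K_4$ minus an edge, the profiles in which both color classes are edges have welfare $3$, $\frac73$, $2$ and $\frac53$, respectively. All other profiles have welfare at most $1$ and violate Lemma~\ref{lem:sum}. Indeed, on the first two graphs they have a stranded leaf and a non-adjacent vertex of the other color with utility below $1$. On the last two, which have no leaves, they have a bichromatic edge with utility sum at most $\frac13$. So every equilibrium is optimal.

\medskip
For the lower bound we adapt the instance of~\cite{A20}. Join a vertex $c$ to $b$ leaves and to one vertex $z$ of a clique on $o-1$ further vertices. Color the $b$ leaves blue and all other vertices orange. By Lemma~\ref{lem:sum} this is an equilibrium, and its welfare is $o-1+\frac1{b+1}$. Now exchange the colors of $c$ and of one blue leaf. Then this leaf has utility $0$, the vertex $c$ has utility $1-\frac2{b+1}$, the vertex $z$ has utility $1-\frac1{o-1}$, and all other vertices have utility $1$. The ratio of the two welfares is $F(o,b)$.
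\end{proof}

\begin{corollary}\label{cor:poa}
Consider $2$-SSGs with at least two agents of each type. The PoA of balanced games is exactly $\frac{667}{324}$, and this value is attained only for $n=18$. The PoA of all games with $n\ge4$ agents is exactly $n-3$.
\end{corollary}

\begin{proof}
By~\eqref{eq:F},
\[
\frac{667}{324}-F(o,o)=\frac{(o-9)(19o^2-172o+72)}{324\,o^2(o-1)}.
\]
The quadratic factor is negative for $2\le o\le8$ and positive for $o\ge9$, which proves the first claim. The second follows from $F(2,n-2)=n-3$ and from $F(o,b)\le\frac{n-1}2\le n-3$ for $o\ge3$.
\end{proof}

\section{Conclusion and Open Problems}

The Price of Anarchy of $2$-SSGs on arbitrary graphs is now known exactly for all type sizes. For local games, neither existence nor convergence extends from the graph classes studied in~\cite{BBLM} to all graphs, and existence is NP-complete to decide for every fixed number $k\ge2$ of types.

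Our games without local equilibria are large and dense, and they rely on widely differing degrees. We do not know whether local equilibria always exist on planar graphs, on graphs of small maximum degree, or in balanced games. It would also be interesting to find the exact Price of Anarchy with respect to local equilibria on arbitrary graphs.

\end{document}
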